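\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{mydef}[theorem]{Definition}
\newtheorem{convention}[theorem]{Convention}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\CCOT}{\mathsf{CCOT}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\tow}{\operatorname{tow}}
\newcommand{\define}[1]{\textbf{#1}}

\title{Non-Elementary Iteration Complexity of Block Coordinate Ascent\\ for Conic Co-Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Antony Oliver, Hartman and Needham proposed a closed-form block coordinate ascent for estimating the conic Co-Optimal Transport and conic Gromov-Wasserstein distances, together with an asymptotic convergence guarantee. We show that this guarantee cannot be upgraded to any elementary rate. We construct measure networks with $n$ points and uniform measures on which the number of iterations needed to become $\Omega(n^{-2})$-stationary is at least a tower of exponentials of height $n/16$. With an inverse polynomial tolerance, the same bound holds for all initializations that are polynomially bounded away from the boundary. On a second family, the algorithm reports almost the largest possible distance for a tower-type number of iterations, and then converges to almost zero. The cause is a resonance between two Fibonacci recurrences. In contrast, the underlying Wasserstein-Fisher-Rao iteration has worst-case error $\Theta(\min\{1,(\log n)/t\})$ after $t$ steps, and a restarted version of the algorithm becomes $\varepsilon$-stationary after $O(\varepsilon^{-2}\log n)$ updates.
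\end{abstract}

\section{Introduction}

The \emph{Gromov-Wasserstein} distance~\cite{Memoli} compares distributions that live on different spaces, and \emph{Co-Optimal Transport}~\cite{Redko} is its bilinear relative for rectangular data. Both conserve mass. The cone construction of \emph{Wasserstein-Fisher-Rao} (WFR) geometry~\cite{Chizat,Liero} removes this constraint. It leads to the \emph{conic Gromov-Wasserstein} (CGW) distance of S\'ejourn\'e, Vialard and Peyr\'e~\cite{SVP}, and to the \emph{conic Co-Optimal Transport} (CCOT) distance of Antony Oliver, Hartman and Needham~\cite{AHN}. This paper concerns the algorithm with which~\cite{AHN} estimates both distances.

For finite probability data, $\CCOT_\delta^2=8\delta^2(1-\max F)$, where
\begin{equation}\label{eqn:F}
F(A,B,A',B')=\sum_{i,j,k,l}\Omega_{ijkl}\sqrt{A_{ik}B_{ik}A'_{jl}B'_{jl}}
\end{equation}
and $(A,B)$, $(A',B')$ range over \emph{semi-couplings}. The algorithm maximizes $F$ exactly over each of the four matrices in turn, extending a method of Bauer, Hartman and Klassen for the WFR distance~\cite{BHK}. It has no step size or regularization parameter, and it performs well in experiments. Its guarantee in~\cite[Section 5.5]{AHN}, which rests on a theorem of Tseng~\cite{Tseng}, is convergence to a stable point from an interior initialization. No rate is given.

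Since $F$ is not concave, one does not expect a global maximizer. One might still hope for a polynomial bound on the time needed to become approximately stationary, or on the time needed for the computed distance to approach its own limit. We prove that neither time is bounded by any fixed number of iterated exponentials.

The closest lower bounds that we know of concern learning in potential games. With two players, fictitious play~\cite{PPSC}, regret matching~\cite{RM} and follow-the-regularized-leader~\cite{APPS} can need exponentially many rounds to reach an approximate equilibrium. With many players and exponentially small tolerance, fictitious play can need doubly exponentially many~\cite{APPS}. Gradient descent can take exponential time to pass a chain of saddle points~\cite{Du}. From these works we take the general plan of chaining stages so that each one lengthens the next. Chen, Li and So~\cite{CLS} showed that Bregman methods can linger near non-stationary boundary points for any prescribed finite time. Our question is how long such a stall can last when the size, the conditioning and the initialization are all polynomially controlled. The new ingredient is a stage of bounded size that \emph{exponentiates} the elapsed time, where the stages of~\cite{PPSC,APPS} multiply it. For comparison, lazy alternating no-regret dynamics reach an $\varepsilon$-equilibrium within $\exp(O(\varepsilon^{-2}))$ rounds~\cite[Theorem 1.1]{APPS}, while our lower bound is a tower of height $\Omega(\varepsilon^{-1/2})$.

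Here is an outline of the paper and its results.

\smallskip
\noindent{\bf Section \ref{sec:background}} recalls the algorithm and defines approximate stationarity.

\smallskip
\noindent{\bf Section \ref{sec:diagrams}} shows that the algorithm simulates a simple bidding process on weighted hypergraphs, and describes the hypergraph that we use.

\smallskip
\noindent{\bf Section \ref{sec:lower}} contains the main results.
\begin{itemize}[leftmargin=*]
\item {\bf Time to Stationarity.} In Theorem \ref{thm:gap}, every iterate up to a tower of height $n/16$ can be improved by an inverse polynomial amount by re-optimizing one semi-coupling. The usual initializations are all covered.
\item {\bf Time to Approach the Limit.} In Theorem \ref{thm:value}, the algorithm converges to a nearly optimal value, but only after reporting nearly the worst value for a tower-type number of iterations.
\end{itemize}

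\smallskip
\noindent{\bf Section \ref{sec:upper}} gives complementary upper bounds.
\begin{itemize}[leftmargin=*]
\item {\bf The WFR Iteration and Restarts.} Corollary \ref{cor:WFR} determines the worst-case rate of the method of~\cite{BHK}. Corollary \ref{cor:restart} deduces that restarts replace the tower by $O(\varepsilon^{-2}\log n)$.
\item {\bf Length of a Stall.} Proposition \ref{prop:stall} shows that a stall at a non-stationary iterate can at most exponentiate the elapsed time, as ours do.
\end{itemize}

\section{Background on Conic Co-Optimal Transport}\label{sec:background}

\subsection{Notation}
\begin{itemize}[leftmargin=*]
\item We set $\tow(0)=1$ and $\tow(h+1)=2^{\tow(h)}$, and write $u_+=\max\{u,0\}$.
\item A \define{measure hypernetwork} $(X,\mu,X',\mu',\omega_X)$ consists of two finite sets with fully supported probability measures and a kernel $\omega_X:X\times X'\to[0,\infty)$. If $(X,\mu)=(X',\mu')$, it is a \define{measure network}. As in~\cite{AHN}, the kernel need not be symmetric.
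\item The second hypernetwork is $(Y,\nu,Y',\nu',\omega_Y)$. Indices range over $i\in X$, $j\in X'$, $k\in Y$, $l\in Y'$.
\item We fix $\delta>0$ and a continuous $\Omega:[0,\infty)\to[0,1]$ with $\Omega(0)=1$ that vanishes on some interval $[z_0,\infty)$. The main example is the WFR profile $\Omega(z)=\cos(\min\{z,\pi/2\})$. The Gaussian profile is treated in Remark \ref{rem:gaussian}.
\item The \define{cost tensor} is $\Omega_{ijkl}=\Omega\big(|\omega_X(i,j)-\omega_Y(k,l)|/2\delta\big)$.
\end{itemize}

\subsection{The Block Coordinate Ascent Algorithm}

A \define{semi-coupling} of $\mu$ and $\nu$ is a pair of nonnegative matrices $(A,B)$ with $\sum_kA_{ik}\le\mu_i$ and $\sum_iB_{ik}\le\nu_k$. A \define{state} $Z=(A,B,A',B')$ consists of a semi-coupling of $\mu,\nu$ and one of $\mu',\nu'$. By Cauchy-Schwarz, $\sum_{i,k}\sqrt{A_{ik}B_{ik}}\le1$, so $0\le F\le1$.

\begin{mydef}[Block Coordinate Ascent {\cite[Section 5.5]{AHN}}]\label{def:BCA}
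A \define{sweep} computes $P_{ik}=\sum_{j,l}\Omega_{ijkl}\sqrt{A'_{jl}B'_{jl}}$ and performs, in order, the updates
\begin{equation}\label{eqn:updates}
A_{ik}\leftarrow\mu_i\frac{B_{ik}P_{ik}^2}{\sum_rB_{ir}P_{ir}^2},\qquad
B_{ik}\leftarrow\nu_k\frac{A_{ik}P_{ik}^2}{\sum_rA_{rk}P_{rk}^2},
\end{equation}
with $0/0=0$. It then computes $Q_{jl}=\sum_{i,k}\Omega_{ijkl}\sqrt{A_{ik}B_{ik}}$ and updates $A'$ and $B'$ in the same way, using $Q,\mu',\nu'$. We write $Z_t$ for the state after $t$ sweeps in exact arithmetic.
\end{mydef}

Each update maximizes $F$ over one matrix, again by Cauchy-Schwarz. Thus the estimate $8\delta^2(1-F(Z_t))$ of $\CCOT_\delta^2$ is non-increasing in $t$.

An entry $(i,k)$ is \define{live} if $\Omega_{ijkl}>0$ for some $(j,l)$, and live entries $(j,l)$ are defined symmetrically. The other entries have no effect on $F$ or on the live entries, and they vanish after one sweep.

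\begin{mydef}[Interior States]
A state is \define{$\eta$-interior} if $A_{ik}\ge\eta\mu_i$, $B_{ik}\ge\eta\nu_k$, $A'_{jl}\ge\eta\mu'_j$ and $B'_{jl}\ge\eta\nu'_l$ at all live entries.
\end{mydef}

For uniform measures on $n$ points, the \define{product state} $A=B=\mu\otimes\nu$, $A'=B'=\mu'\otimes\nu'$ is $(1/n)$-interior.

\begin{mydef}[Stationarity Gap]
We let $\gap(Z)$ be the maximum of $F(\widetilde Z)-F(Z)$ over the states $\widetilde Z$ that differ from $Z$ in only one of the two semi-couplings. A state is \define{$\varepsilon$-stationary} if $\gap(Z)<\varepsilon$.
\end{mydef}

The function $F$ is concave in each semi-coupling, so the gap vanishes at every local maximizer and is computed by convex optimization. It is the Nash gap of the two-player game with common payoff $F$, which is the criterion used in~\cite{PPSC,RM,APPS}.

\section{Block Coordinate Ascent on Weighted Hypergraphs}\label{sec:diagrams}

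\subsection{Diagrams and Their Realization}

\begin{mydef}[Diagram]\label{def:diagram}
A \define{diagram} consists of finite vertex sets $V_1,\dots,V_4$ and a set $E$ of edges $h=(h_1,\dots,h_4)\in V_1\times\dots\times V_4$ with weights $w_h>0$, such that any two edges share at most one vertex. Each edge carries variables $x_{h,1},\dots,x_{h,4}\in(0,1]$.
\begin{itemize}[leftmargin=*]
\item The \define{bid} of $h$ at its vertex $h_s$ is $w_h\prod_{s'\ne s}x_{h,s'}$.
\item The \define{price} of a vertex is the Euclidean norm of the vector of bids at that vertex.
\item A \define{sweep} runs through $s=1,2,3,4$ and replaces every $x_{h,s}$ by the bid of $h$ at $h_s$ divided by the price of $h_s$. The values after $t$ sweeps are $x_{h,s}(t)$.
\item The \define{contribution} of $h$ is $w_h\prod_sx_{h,s}$, and $\Phi$ is the sum of all contributions.
\end{itemize}
\end{mydef}

\begin{lemma}[Realization]\label{lem:realization}
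Given a diagram, put fully supported probability measures $\mu,\nu,\mu',\nu'$ on $X=V_1$, $Y=V_2$, $X'=V_3$, $Y'=V_4$. Let $m_h=(\mu_{h_1}\nu_{h_2}\mu'_{h_3}\nu'_{h_4})^{1/2}$ and $W\ge\max_hw_h/m_h$. There are kernels $\omega_X,\omega_Y$ for which $\Omega_{h_1h_3h_2h_4}=w_h/(Wm_h)$ for $h\in E$, and all other tensor entries vanish. In the variables
\[
x_{h,1}^2=\frac{A_{h_1h_2}}{\mu_{h_1}},\quad x_{h,2}^2=\frac{B_{h_1h_2}}{\nu_{h_2}},\quad
x_{h,3}^2=\frac{A'_{h_3h_4}}{\mu'_{h_3}},\quad x_{h,4}^2=\frac{B'_{h_3h_4}}{\nu'_{h_4}},
\]
we have $F=\Phi/W$, and the sweeps of Definitions \ref{def:BCA} and \ref{def:diagram} coincide.
\end{lemma}

\begin{proof}
Number the edges by $\iota:E\to\{1,\dots,|E|\}$ and choose $z_h\in[0,z_0]$ with $\Omega(z_h)=w_h/(Wm_h)$. Set
\[
\omega_X(h_1,h_3)=4\delta z_0\,\iota(h),\qquad\omega_Y(h_2,h_4)=4\delta z_0\,\iota(h)+2\delta z_h .
\]
This is consistent because two vertices lie on at most one edge. Give all remaining entries of $\omega_X$ the value $0$, and all remaining entries of $\omega_Y$ the value $4\delta z_0(|E|+1)$. An entry of $\omega_X$ and an entry of $\omega_Y$ differ by at least $2\delta z_0$ unless they come from the same edge. This gives the tensor and the formula for $F$.

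The live entries are the pairs $(h_1,h_2)$ and $(h_3,h_4)$, and each belongs to a single edge. Hence
\[
\sqrt{B_{h_1h_2}}\,P_{h_1h_2}=\frac{w_hx_{h,2}x_{h,3}x_{h,4}}{W\sqrt{\mu_{h_1}}} .
\]
The denominator is constant along a row, so it cancels in \eqref{eqn:updates}. The update of $A$ is therefore the step $s=1$. The other three updates are checked in the same way.
\end{proof}

\subsection{The Relay Diagram}

An \define{anchor} at a vertex $v$ is an edge through $v$ whose other three vertices lie on no other edge.

\begin{mydef}[Relay Diagram]\label{def:relay}
Let $\xi\ge4$, $L\ge4$ and $\kappa_1,\dots,\kappa_L\ge10$. The \define{relay diagram} has the following edges, and no vertices are shared except as listed.
\begin{itemize}[leftmargin=*]
\item For $1\le m\le L$, a \define{runner} $e_m$ of weight $\xi^{10}$, with anchors of weight $1$ at its first and second vertices.
\item For $4\le m\le L$, a \define{gate} $f_m$ of weight $\xi^4$, with anchors of weight $1$ at its first and fourth vertices. It shares its second vertex with $e_{m-3}$ and its third vertex with $e_m$.
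\item For $1\le m\le L$, a \define{starter} $g_m$ of weight $\xi^{\kappa_m}$, with an anchor of weight $\xi^{2\kappa_m+3}$ at its second vertex. It shares its first vertex with $e_m$.
\end{itemize}
There are at most $8L$ edges, and each vertex lies on at most three of them.
\end{mydef}

\begin{remark}[Intuition]
Call $-\log_\xi x$ the \define{depth} of a number $x$. The starter pushes the runner to a large depth in the first sweep and is harmless afterwards. While the gate holds their common vertex, the runner has three small variables. Their depths obey the Fibonacci recurrence and grow by a factor $\lambda=2+\sqrt5$ per sweep. At some time $\tau$, the earlier runner $e_{m-3}$ takes the second vertex of the gate. The gate then also has three small variables, and it decays at exactly the same rate $\lambda$. Because of this resonance, the gate gives way only at a time $R\approx\lambda^\tau$. The runner is then at depth about $\lambda^R$, and it climbs back by a bounded amount per sweep. The state is not stationary during this climb. We interleave three chains of runners so that some runner is always climbing.
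\end{remark}

\section{Lower Bounds on the Number of Sweeps}\label{sec:lower}

\subsection{Time to Approximate Stationarity}

\begin{theorem}\label{thm:gap}
There is an absolute constant $C$ with the following property. For every $N\ge1$ and $\eta\in(0,1/16]$, there are two measure networks with $n=32N$ points and uniform measures such that, for every $\eta$-interior initial state,
\[
\gap(Z_t)\ge\frac{\eta^C}{n^2}\qquad\text{for all }1\le t\le\tow(2N).
\]
Every nonzero entry of the cost tensor is at least $\eta^C$, and every row and column contains at most three live entries.
\end{theorem}

The choice $\eta=1/n$ covers the product state. The choice $\eta=1/16$ covers the state that spreads the mass of each point evenly over its live entries. From that state, reaching $\varepsilon$-stationarity can thus take $\tow(\lfloor c\,\varepsilon^{-1/2}\rfloor)$ sweeps, for an absolute constant $c>0$ and all small $\varepsilon$.

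We prepare the proof with three lemmas on a single runner of the relay diagram.

\begin{convention}\label{conv:runner}
All initial variables lie in $[1/\xi,1]$. For use in Section \ref{sec:value} we allow one exception: the last runner $e_L$ may have a larger weight, no starter, and arbitrary initial variables in $(0,1]$.

Fix a runner $e=e_m$ and write its weight as $\xi^\ell$, so that $\ell=10$ apart from this exception. Constants in $O(\cdot)$ and $\asymp$ depend only on $\ell$ unless we say otherwise. We use the following notation for $t\ge1$.
\begin{itemize}[leftmargin=*]
\item $p_t,q_t,r_t\ge0$ are the depths of $x_{e,1}(t),x_{e,2}(t),x_{e,3}(t)$, and $y_t$ is the bid of $e$ at its second vertex in sweep $t$.
\item For $m\ge4$, $a_t,b_t,c_t,d_t\ge0$ are the depths of the four variables of $f=f_m$. The depths of the bids of $e$ and $f$ at their common vertex in sweep $t$ are $\sigma_t$ and $\theta_t$.
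\item The runner is \define{released} in sweep $t$ if $m\le3$ or $\sigma_t\le\theta_t$. In that case $x_{e,3}(t)\ge1/\sqrt2$.
\item $R=R_m$ is the first sweep in which $e$ is released, and $T=T_m$ is the first sweep with $y_t\ge1$. A priori these may be infinite.
\end{itemize}
\end{convention}

A variable at an unshared vertex equals $1$ from its first update on. In particular $x_{e,4}(t)=1$ for $t\ge1$, and every anchor bids exactly its weight from sweep $2$ on. In sweep $1$, an anchor bids at least $\xi^{-3}$ times its weight. It follows that $x_{g_m,2}(t)\le\xi^{-\kappa_m}$ for all $t\ge1$. So the contribution of a starter is at most $1$ for $t\ge1$, and from sweep $2$ on it bids at most $1$ at its first vertex.

\begin{lemma}[Depth Recurrences]\label{lem:recurrences}
For $t\ge1$, we have $-\log_\xi y_t=q_t+O(1)$ and $q_{t+1}=q_t+2r_t+O(1)$. If $m\ge4$, then also
\begin{align*}
\sigma_{t+1}&=2q_t+3r_t+O(1),&\theta_{t+1}&=2b_t+3c_t+4d_t+O(1),\\
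r_t&=(\sigma_t-\theta_t)_++O(1),&c_t&=(\theta_t-\sigma_t)_++O(1),\\
b_{t+1}&=b_t+2c_t+2d_t+O(1),&d_{t+1}&=2b_t+3c_t+3d_t+c_{t+1}+O(1).
\end{align*}
\end{lemma}

\begin{proof}
The price of the second vertex of $e$ always lies in $[\xi^{-3},2\xi^\ell]$, which gives the first formula. From sweep $2$ on, the prices of the first two vertices of $e$, and of the first, second and fourth vertices of $f$, lie in $[1,2\xi^\ell]$. Up to $O(1)$ errors, we therefore have
\begin{gather*}
p_{t+1}=q_t+r_t,\qquad q_{t+1}=p_{t+1}+r_t,\qquad\sigma_{t+1}=p_{t+1}+q_{t+1},\\
a_{t+1}=b_t+c_t+d_t,\qquad b_{t+1}=a_{t+1}+c_t+d_t,\\
\theta_{t+1}=a_{t+1}+b_{t+1}+d_t,\qquad d_{t+1}=a_{t+1}+b_{t+1}+c_{t+1}.
\end{gather*}
Substitution gives the recurrences. The formulas for $r_t$ and $c_t$ hold because the price of the common vertex is within a factor $\sqrt2$ of the larger bid.
\end{proof}

\begin{lemma}[The Climb]\label{lem:climb}
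Suppose that $R<\infty$, that $T\ge R$, that $e$ is released in every sweep $t\ge R$, and that $q_t\ge\ell$ for $1\le t\le R$. Then:
\begin{enumerate}
\item $T<\infty$ and $1+T-R\asymp1+q_R$;
\item $y_t\ge\xi^{\ell-1}$ for all $t>T$;
\item the contribution of $e$ after sweep $t$ is at most $2$ for $1\le t<T$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $t\ge R$ and $u=\min\{y_t,1\}$. The competitors of $e$ at its second vertex bid at most $1$ and $\xi^4$, so $x_{e,2}(t)\ge u/(2\xi^4)$. In sweep $t+1$, the runner thus bids at least $\xi^{\ell-4}u/4\ge u$ at its first vertex. It faces at most two other bids there, each at most $1$, so $x_{e,1}(t+1)\ge u/2$. Consequently
\[
y_{t+1}=\xi^\ell x_{e,1}(t+1)\,x_{e,3}(t)\ge\xi^{\ell-1}\min\{y_t,1\}.
\]
This proves Claim 2 and the bound $T-R\le q_R+O(1)$. Conversely, Lemma \ref{lem:recurrences} gives $q_{t+1}\ge q_t-O(1)$ and $q_T=O(1)$. Hence $q_R=O(1+T-R)$, and Claim 1 follows.

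For $t\le R$, the contribution is at most $\xi^{\ell-q_t}\le1$. For $R<t<T$, it is at most $\xi^\ell x_{e,1}(t)=y_t/x_{e,3}(t-1)\le2$.
\end{proof}

The next lemma is the core of the argument.

\begin{lemma}[Two Exponentials per Stage]\label{lem:stage}
There is $\kappa_*=\kappa_*(\ell)$, and for every $\kappa^*$ there is $T_*=T_*(\ell,\kappa^*)$, such that the following holds. Let $m\ge4$, and assume that $p_1,q_1\ge\kappa_*$ and $\sigma_1\le\kappa^*$. Assume that $\tau\coloneqq T_{m-3}$ satisfies $T_*\le\tau<\infty$, and that $e_{m-3}$ bids at least $\xi^9$ at its second vertex in every sweep after $\tau$. Then $e$ satisfies the hypotheses of Lemma \ref{lem:climb}, we have $x_{e,3}(t)\to1$, and
\[
4^\tau\le R\le5^\tau,\qquad4^R\le T\le5^R .
\]
\end{lemma}

\begin{proof}
We take $\kappa_*\ge\ell+1$ and $T_*\ge2$, and enlarge both below.

\smallskip
\noindent{\bf Step 1: the gate holds until time $\tau$.} We claim that $e$ is not released in any sweep $1\le t<\tau$, and that
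\begin{equation}\label{eqn:early}
a_t,b_t,c_t,d_t\le1,\qquad p_t,q_t,r_t\ge\ell+1\qquad(1\le t<\tau).
\end{equation}
We use induction over single updates. While all variables of $f$ are at least $1/\xi$, each of its bids is at least $\xi$. Its competitors bid at most $1$. For the anchors this is clear, for $e_{m-3}$ it holds because $t<\tau$, and for $e$ it holds because $\sigma_t\ge p_t+q_t-\ell>0$. So $e$ is not released, and each new variable of $f$ is at least $\xi/\sqrt{\xi^2+2}\ge1/\xi$.

The bounds on $p_1,q_1$ are assumed. Each later update of one of the first three variables of $e$ takes place at a price of at least $1$. The new depth is then at least the sum of the other two minus $\ell$, which exceeds $\ell+1$. This proves the claim. It also gives $y_t\le\xi^{\ell-p_t}<1$ for $t<\tau$.

\smallskip
\noindent{\bf Step 2: reduction to two sequences.} Let $\varphi=(1+\sqrt5)/2$ and $\lambda=1+2\varphi\in(4,5)$, so that $\lambda\varphi=2+3\varphi$. Put
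\[
G_t=q_t+\varphi r_t,\qquad H_t=b_t+\varphi d_t .
\]
There is an integer $K=K(\ell)\ge1$ such that, for $1\le t<R$:
\begin{enumerate}[label=(\roman*)]
\item $G_t-K\le q_{t+1}\le2G_t+K$;
\item if $G_t>3H_t+K$, then $t+1<R$;
\item if $t+1<R$, then $|H_{t+1}-\lambda H_t|\le K$ and $3H_t-K\le\lambda G_t-G_{t+1}\le4H_t+K$.
\end{enumerate}
These all follow from Lemma \ref{lem:recurrences}, and (i) is immediate. For $t<R$ we have $c_t=O(1)$, so
\[
\sigma_{t+1}-\theta_{t+1}=2q_t+3r_t-2b_t-4d_t+O(1)\ge G_t-3H_t-O(1),
\]
which gives (ii). If $t+1<R$, then also $c_{t+1}=O(1)$ and $r_{t+1}=\sigma_{t+1}-\theta_{t+1}+O(1)$. Therefore
\[
H_{t+1}=\lambda H_t+O(1),\qquad G_{t+1}=\lambda G_t-\varphi(2b_t+4d_t)+O(1).
\]
Since $3H_t\le\varphi(2b_t+4d_t)\le4H_t$, this gives (iii).

We will twice use the following consequence of $\lambda-1>3$. If a sequence satisfies $|u_{t+1}-\lambda u_t|\le D$ for $t_0\le t<t_1$, then
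\begin{equation}\label{eqn:geometric}
|u_{t_1}-\lambda^{t_1-t_0}u_{t_0}|\le\lambda^{t_1-t_0}D/3 .
\end{equation}

\smallskip
\noindent{\bf Step 3: the gate starts to decay.} For $t\ge\tau$ we have $x_{f,1}(t+1)\le\xi^4x_{f,2}(t)$. The hypothesis on $e_{m-3}$ gives $x_{f,2}(t+1)\le\xi^{4-9}x_{f,1}(t+1)$. Thus $b_{t+1}\ge b_t+1$, and
\begin{equation}\label{eqn:b}
b_t\ge t-\tau\qquad(t\ge\tau).
\end{equation}
Let $S=\tau+K$ and $S'=\min\{S,R-1\}$. By \eqref{eqn:early}, $H_t\le3$ for $t<\tau$. At most $K+1$ applications of (iii) give $H_t\le K_1$ for all $t\le S'$, where $K_1$ depends only on $\ell$. Put $K_2=4K_1+K$, and now fix $\kappa_*=\max\{\ell+1,2K_2\}$.

By (iii), $|G_{t+1}-\lambda G_t|\le K_2$ for $t<S'$. As $G_1\ge2K_2$, \eqref{eqn:geometric} yields
\begin{equation}\label{eqn:Gearly}
K_2\lambda^{t-1}<G_t\le2G_1\lambda^{t-1}\qquad(1\le t\le S').
\end{equation}
In particular (ii) applies at $t=S'$, so $S'+1<R$ and $S'=S$.

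From here on, constants may also depend on $\kappa^*$. We have $q_1\le\sigma_1+\ell$ and $\theta_1\ge-4$, so $G_1=O(1)$. Together with \eqref{eqn:b} and \eqref{eqn:Gearly}, this shows that
\[
G_S\asymp\lambda^\tau,\qquad K\le H_S\le K_1 .
\]

\smallskip
\noindent{\bf Step 4: resonance.} For $S\le t<R$, put $\Lambda_t=\lambda^{t-S}H_S\ge K$ and $v_t=G_t/\Lambda_t\ge0$. By (iii) and \eqref{eqn:geometric}, $|H_t-\Lambda_t|\le\Lambda_t/3$. If $t+1<R$, then (iii) gives $\Lambda_t\le\lambda G_t-G_{t+1}\le19\Lambda_t/3$. Dividing by $\Lambda_{t+1}=\lambda\Lambda_t$, we obtain
\begin{equation}\label{eqn:countdown}
\tfrac15\le v_t-v_{t+1}\le2 .
\end{equation}
Hence $R$ is finite, with $R-1-S\le5v_S$. By (ii) at $t=R-1$ we have $v_{R-1}\le5$, so $R-1-S\ge(v_S-5)/2$. Since $v_S\asymp\lambda^\tau$, we get $R\asymp\lambda^\tau$. Thus $4^\tau\le R\le5^\tau$ once $T_*$ is large.

\smallskip
\noindent{\bf Step 5: the depth at release.} For $S\le t\le R-2$, \eqref{eqn:countdown} gives
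\begin{equation}\label{eqn:Glate}
G_t\ge\lambda^{t-S}(R-1-t)/5\ge(R-1-S)/5 .
\end{equation}
Combining this with (i), with $q_R\ge q_{R-1}-O(1)$ and with $v_{R-1}\le5$, we find
\[
\lambda^{R-2-S}/5-O(1)\le q_R\le10\Lambda_{R-1}+K .
\]
Since $S=O(\log R)$, it follows that
\begin{equation}\label{eqn:qR}
\log q_R=R\log\lambda+O(\log R).
\end{equation}
By (i), \eqref{eqn:Gearly}, \eqref{eqn:Glate} and \eqref{eqn:qR}, the minimum of $q_t$ over $\tau\le t\le R$ exceeds any given constant when $T_*$ is large. For these $t$ we then have $q_t\ge\ell$ and $y_t<1$. Step 1 gives the same for $t<\tau$. In particular $T>R$.

\smallskip
\noindent{\bf Step 6: the release is permanent.} For $t\ge2$, Lemma \ref{lem:recurrences} and the nonnegativity of depths imply
\[
q_t\le\sigma_t+O(1),\qquad\theta_t\le2b_t+O(1),\qquad d_t\ge b_t-O(1).
\]
Suppose that $e$ is released in a sweep $t\ge R$. Then $r_t=O(1)$ and $q_t\le2b_t+O(1)$, so
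\[
\sigma_{t+1}\le4b_t+O(1),\qquad\theta_{t+1}\ge6b_t-O(1).
\]
By \eqref{eqn:b}, $\theta_{t+1}-\sigma_{t+1}\ge2(t-\tau)-O(1)$. This is positive when $T_*$ is large, because $t\ge4^\tau$. By induction $e$ is released in every sweep $t\ge R$. Moreover $\theta_t-\sigma_t\to\infty$, so $x_{e,3}(t)\to1$.

All hypotheses of Lemma \ref{lem:climb} are now verified. That lemma and \eqref{eqn:qR} give $4^R\le T\le5^R$ for large $T_*$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gap}]
Take the relay diagram with $\xi=\eta^{-1/2}$ and $L=3N+1$. It has at most $8L\le n$ edges, so we may pad each $V_s$ with isolated vertices to size $n$. An $\eta$-interior state has all variables in $[1/\xi,1]$.

\smallskip
\noindent{\bf Choice of the starters.} In sweep $1$, the first vertex of $e_m$ has price $\xi^{\kappa_m+O(1)}$ and its second vertex has price $\xi^{O(1)}$. Hence $p_1$ and $q_1$ both equal $\kappa_m+O(1)$, and $\sigma_1=2\kappa_m+O(1)$ if $m\ge4$. Give all $\kappa_m$ with $m\ge4$ one absolute value, large enough that $p_1,q_1\ge\kappa_*(10)$. This fixes absolute constants $\kappa^*$ and $T_*$ in Lemma \ref{lem:stage}.

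For $m\le3$ we have $R_m=1$, and Lemma \ref{lem:climb} gives $T_m\asymp\kappa_m$ when $\kappa_m$ is large. Set $\kappa_1=J$, $\kappa_2=J^3$ and $\kappa_3=2^{J^2}$. For a large absolute constant $J$, we have $T_1,T_2,T_3\ge T_*$ and
\begin{equation}\label{eqn:seed}
T_2\le2^{T_1},\qquad T_3\le2^{T_2},\qquad3\cdot5^{T_1}\le T_3 .
\end{equation}
By induction on $m$, using Claim 2 of Lemma \ref{lem:climb}, Lemma \ref{lem:stage} applies to every later runner. Thus
\begin{equation}\label{eqn:times}
4^{T_{m-3}}\le R_m\le5^{T_{m-3}},\qquad4^{R_m}\le T_m\le5^{R_m}\qquad(4\le m\le L).
\end{equation}
In particular $T_L>\tow(2N)$.

\smallskip
\noindent{\bf Some runner is always climbing.} Consider the statements
\[
(\mathrm I_m):\ T_{m+1}\le2^{T_m},\qquad\qquad(\mathrm{II}_m):\ 3\cdot5^{T_m}\le T_{m+2},
\]
whenever the indices are at most $L$. By \eqref{eqn:times}, $(\mathrm I_m)$ implies $(\mathrm{II}_{m+1})$, since
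\[
3\cdot5^{T_{m+1}}\le4^{2T_{m+1}}\le4^{4^{T_m}}\le T_{m+3}.
\]
Likewise $(\mathrm{II}_m)$ implies $(\mathrm I_{m+2})$, since $T_{m+3}\le5^{5^{T_m}}\le2^{T_{m+2}}$. Starting from \eqref{eqn:seed}, all of these statements hold. For $4\le m\le L$, $(\mathrm{II}_{m-3})$ gives $R_m\le T_{m-1}$. Given $1\le t<T_L$, let $m\ge3$ be the least index with $t<T_m$. Since $R_3=1$, we conclude that $R_m\le t<T_m$.

\smallskip
\noindent{\bf A climbing runner certifies the gap.} All weights lie in $[1,\xi^{C_0}]$ for an absolute constant $C_0$. Apply Lemma \ref{lem:realization} with uniform measures and $W=n^2\xi^{C_0}$. The nonzero tensor entries are at least $\xi^{-C_0}$. Identifying $X$ with $X'$ and $Y$ with $Y'$ by arbitrary bijections, we obtain measure networks.

Let $R_m\le t<T_m$ and $h=e_m$. Modify $Z_t$ by placing all the mass of row $h_1$ of $A$, and all the mass of column $h_2$ of $B$, on the entry $(h_1,h_2)$. Only one semi-coupling changes. The contribution of $e_m$ was at most $2$ by Lemma \ref{lem:climb}, and it becomes $\xi^{10}x_{e_m,3}(t)\ge\xi^{10}/2$. The other affected edges are two anchors, a starter and at most one gate. Together they contributed at most $3+\xi^4$. So $\Phi$ increases by at least $\xi^{10}/2-5-\xi^4\ge1$, and $\gap(Z_t)\ge1/W$. The theorem follows with $C=C_0/2$.
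\end{proof}

\begin{remark}[The Gaussian Profile]\label{rem:gaussian}
The gap bound also holds, up to a factor $2$, for $\Omega(z)=e^{-z^2}$. In Lemma \ref{lem:realization}, choose the $z_h$ for this profile and let the spacing $z_0$ tend to infinity. The tensor converges to the sparse tensor used above. At that tensor, the updates of the live entries and the gap are continuous in the tensor and the state, as long as the live entries are positive, and they do not depend on the other entries. Over the finite horizon $\tow(2N)$, and on the compact set of $\eta$-interior initial states, the gaps therefore converge uniformly. This argument gives no control of the kernel values. For the WFR profile they are $O(\delta n)$.
\end{remark}

\subsection{Time to Approach the Limiting Distance}\label{sec:value}

The next result does not refer to any notion of stationarity.

\begin{theorem}\label{thm:value}
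There is an absolute constant $C$ such that, for all large $N$, there are two measure networks with at most $N^C$ points on which the algorithm, started at the product state, satisfies
\[
F(Z_t)\le\frac1N\quad\text{for all }t\le\tow(2N),\qquad\text{while}\qquad\lim_{t\to\infty}F(Z_t)\ge1-\frac3N .
\]
\end{theorem}

The computed value of $\CCOT_\delta^2$ always lies in $[0,8\delta^2]$. Here it is at least $8\delta^2(1-1/N)$ for $\tow(2N)$ sweeps, and its limit is at most $24\delta^2/N$.

\begin{proof}
Let $L=3N+1$, $n=32N$, the $\kappa_m$ and $C_0$ be as in the previous proof, and let $\xi=6N$ and $\ell=C_0+4$. Give the last runner $e=e_L$ the weight $\xi^\ell$, and delete its starter and that starter's anchor. Pad each $V_s$ to $n$ vertices. Give the vertex of $e$ mass $1-1/N$, and give the other vertices equal masses, which are at least $\xi^{-2}$. Then $m_h\ge\xi^{-4}$ for all $h$, so Lemma \ref{lem:realization} applies with $W=\xi^\ell/(1-1/N)^2$. The tensor entry of $e$ equals $1$.

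To hide $e$ from the product state, split each of its four vertices into $M=\xi^{2\kappa}$ atoms of equal mass, labelled $1,\dots,M$. The integer $\kappa$ is chosen below. The kernels are inherited from the unsplit points, except on the two $M\times M$ blocks that belong to $e$. On those we set $\omega_X(u,u')=\omega_Y(u,u')$, using $M^2$ values that are at distance at least $2\delta z_0$ from each other and from all other kernel values. The four sets have the same list of masses, so we again obtain measure networks.

Every live entry that involves a split vertex now has $M$ copies, one for each label. For $e$, these are the entries that pair equal labels. The tensor entries between copies equal those between the originals, and there are no other live entries. Consider states in which each copy carries $1/M$ times the corresponding entry of an unsplit state. Such a state has the same $F$, $P$ and $Q$ as the unsplit state. The updates \eqref{eqn:updates} preserve this correspondence. Indeed, at an atom the mass and the denominator are both divided by $M$, and at any other point both are unchanged.

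On live entries, the product state has this form. For $h\ne e$, each $x_{h,s}(0)^2$ is the mass of a vertex, so $x_{h,s}(0)\ge1/\xi$. For $e$ we get $x_{e,s}(0)^2=(1-1/N)/M$. We are therefore in the setting of Convention \ref{conv:runner}. In sweep $1$, the first two vertices of $e$ have prices in $[\xi^{-3},2\xi^\ell]$, so
\[
p_1=3\kappa+O(1),\qquad q_1=5\kappa+O(1),\qquad\sigma_1=9\kappa+O(1).
\]
Fix an absolute $\kappa$ for which $p_1,q_1\ge\kappa_*(\ell)$. The analysis of $e_1,\dots,e_{L-1}$ is unchanged, and it gives $T_{L-3}>\tow(2N-2)$. For large $N$, Lemma \ref{lem:stage} thus applies to $e$, and $T_L>\tow(2N)$. By Claim 3 of Lemma \ref{lem:climb},
\[
F(Z_t)\le\frac{2+n\xi^{C_0}}{\xi^{C_0+4}}\le\frac1N\qquad(1\le t<T_L).
\]
The case $t=0$ follows by monotonicity.

For $t>T_L$, the runner bids at least $\xi^{\ell-1}\ge\xi$ at its second vertex, against a single bid of $1$. Hence $x_{e,2}(t)^2\ge1-\xi^{-2}$. Its next bid at its first vertex is then at least $\xi^\ell/4\ge\xi$, so also $x_{e,1}(t+1)^2\ge1-\xi^{-2}$. Since $x_{e,3}(t)\to1$,
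\[
\lim_{t\to\infty}F(Z_t)\ge(1-1/N)^2(1-\xi^{-2})\ge1-3/N .
\]
Each network has $n-1+(6N)^{2\kappa}$ points.
\end{proof}

\section{Upper Bounds and a Restarted Algorithm}\label{sec:upper}

\subsection{The Wasserstein-Fisher-Rao Iteration}

For a nonnegative matrix $P$, write $F_P(A,B)=\sum_{i,k}P_{ik}\sqrt{A_{ik}B_{ik}}$. Repeating \eqref{eqn:updates} with $P$ fixed is the method of~\cite{BHK} for maximizing $F_P$. The next estimate uses a telescoping argument of the kind familiar from the Blahut-Arimoto algorithm~\cite{Arimoto} and from proportional response dynamics~\cite{BDX}.

\begin{lemma}\label{lem:telescoping}
Apply \eqref{eqn:updates} $S$ times, with matrices $P^{(1)},\dots,P^{(S)}$ that dominate $\underline P\ge0$ entrywise. Suppose that initially $B_{ik}\ge\eta\nu_k>0$ wherever $\underline P_{ik}>0$. Suppose also that $F_{P^{(s)}}\le U$ after each of the two updates of every step $s$. Then $\max F_{\underline P}\le\eta^{-1/(4S)}U$.
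\end{lemma}

\begin{proof}
Write the updates of step $s$ as
\[
A_{ik}\leftarrow B_{ik}\big(P^{(s)}_{ik}/\alpha_i^{(s)}\big)^2,\qquad B_{ik}\leftarrow A_{ik}\big(P^{(s)}_{ik}/\beta_k^{(s)}\big)^2,
\]
where $\mu_i(\alpha_i^{(s)})^2$ and $\nu_k(\beta_k^{(s)})^2$ are the denominators in \eqref{eqn:updates}. The values of $F_{P^{(s)}}$ after these updates are $\sum_i\mu_i\alpha_i^{(s)}$ and $\sum_k\nu_k\beta_k^{(s)}$. Let $\bar\alpha_i,\bar\beta_k$ be the averages over $s$.

If $\underline P_{ik}>0$, then $B_{ik}$ stays positive, starts at $\eta\nu_k$ or above, and ends at $\nu_k$ or below. With the AM-GM inequality, this gives
\[
\eta\,\underline P_{ik}^{4S}\le\prod_s\big(\alpha_i^{(s)}\beta_k^{(s)}\big)^2\le(\bar\alpha_i\bar\beta_k)^{2S}.
\]
For any semi-coupling $(A^*,B^*)$, Cauchy-Schwarz now yields
\[
\eta^{1/(4S)}F_{\underline P}(A^*,B^*)\le\sum_{i,k}\sqrt{\bar\alpha_iA^*_{ik}}\sqrt{\bar\beta_kB^*_{ik}}
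\le\Big(\sum_i\mu_i\bar\alpha_i\Big)^{1/2}\Big(\sum_k\nu_k\bar\beta_k\Big)^{1/2}\le U.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:WFR}
Let $|X|=n\ge2$, fix $P$, and start from $B_{ik}=\nu_k/n$. After $t$ steps \eqref{eqn:updates}, the relative error in $\max F_P$ is at most $1-n^{-1/(4t)}$. For all $n$ and $t$, there is an instance on which it is at least $\frac12\big(1-(n-1)^{-1/(4t)}\big)$.
\end{corollary}

\begin{proof}
The upper bound is Lemma \ref{lem:telescoping}, with $U$ the final value. For the lower bound, take uniform measures on $n$ points, $P_{ii}=1$, and $P_{ik}=p\coloneqq(n-1)^{-1/(4t)}$ for $i\ne k$. The optimum is $1$. By symmetry, after $t$ steps $A_{ik}$ is proportional to $P_{ik}^{4t-2}$ and $B_{ik}$ is proportional to $P_{ik}^{4t}$. Both matrices have diagonal mass at most $1/2$, so $F_P\le p+(1-p)/2$.
\end{proof}

\begin{corollary}[Restarts]\label{cor:restart}
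If all four sets have at most $n\ge2$ points and $\varepsilon\in(0,1)$, then an $\varepsilon$-stationary state can be found with $O(\varepsilon^{-2}\log n)$ updates of the form \eqref{eqn:updates}.
\end{corollary}

\begin{proof}
Hold $(A',B')$ fixed, and run $\lceil\varepsilon^{-1}\ln n\rceil$ steps from $B_{ik}=\nu_k/|X|$. By Corollary \ref{cor:WFR}, this gives a candidate for $(A,B)$ whose value is within $\varepsilon/4$ of the best one. Compute a candidate for $(A',B')$ in the same way, holding the current $(A,B)$ fixed. If one of the candidates raises $F$ by more than $\varepsilon/2$, adopt it and repeat. This happens at most $2/\varepsilon$ times. Otherwise the current gap is at most $3\varepsilon/4$.
\end{proof}

\subsection{The Length of a Single Stall}

In the relay diagram, a stall that begins at time $R_m$ lasts until time $e^{\Theta(R_m)}$. At a non-stationary iterate, a longer delay is impossible. Write $\rho_t$ and $\rho'_t$ for the matrices $(\sqrt{A_{ik}B_{ik}})$ and $(\sqrt{A'_{jl}B'_{jl}})$ of $Z_t$, and $\|\cdot\|_1$ for the entrywise norm.

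\begin{proposition}\label{prop:stall}
Let $\zeta\in(0,1/2]$ be a lower bound for all masses, all nonzero tensor entries and all live entries of $Z_0$. If $\gap(Z_\tau)\ge\varepsilon>0$ and $S=\lceil6^{4\tau}\varepsilon^{-1}\ln(1/\zeta)\rceil$, then
\[
\|\rho_t-\rho_\tau\|_1+\|\rho'_t-\rho'_\tau\|_1\ge\varepsilon/4\qquad\text{for some }\tau<t\le\tau+S .
\]
\end{proposition}

\begin{proof}
Suppose that all live entries are at least $u$, where $u\le\zeta$. Then $P,Q\ge u^2$ on live entries. The denominators in \eqref{eqn:updates} are at most $1$, so after one update all live entries are at least $u^6$. Hence the live entries of $Z_\tau$ are at least $\eta\coloneqq\zeta^{6^{4\tau}}$, and $\eta^{1/(4S)}\ge1-\varepsilon/4$.

Assume that the conclusion fails, so that in particular $F(Z_{\tau+S})\le F(Z_\tau)+\varepsilon/4$. Say that the gap is attained by changing $(A,B)$; the other case is the same, with $Q$ in place of $P$. Let $P$ be computed from $Z_\tau$, and let $F^*=\max F_P\ge F(Z_\tau)+\varepsilon$. The matrices used in the next $S$ sweeps dominate $\underline P=(P-\varepsilon/4)_+$, and $\max F_{\underline P}\ge F^*-\varepsilon/4$. Lemma \ref{lem:telescoping} with $U=F(Z_{\tau+S})$ gives
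\[
F(Z_{\tau+S})\ge(1-\varepsilon/4)(F^*-\varepsilon/4)\ge F(Z_\tau)+\varepsilon/2,
\]
a contradiction.
\end{proof}

\begin{remark}[Scope]
Proposition \ref{prop:stall} bounds one stall and not the number of stalls, so we do not claim that the height of our tower is optimal. The absolute constants in Section \ref{sec:lower} are very large, and the results concern the worst case only. Our kernels are not symmetric. Whether tower-type behavior also occurs for metric measure spaces is left open.
\end{remark}

\end{document}
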